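# Which gas networks have a price equilibrium? A classification by minimum disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a competitive gas market the transmission player faces nonconvex flow equations, so equilibrium prices need not exist. Existence has mostly been tested one instance at a time. This work asks what the layout of the network alone implies, in the model of Harwood, Trespalacios, Papageorgiou and Furman. We show that an equilibrium exists for all pipe constants and all linear traders if and only if every path from a source to a sink is directed and every cycle is a directed path bypassed by one pipe. We also determine exactly the networks on which minimum disequilibrium is at most a fixed multiple of optimal welfare. With $n$ nodes, the worst such multiple has order $n^{1/3}$ on trees, $n^{1/2}$ on networks whose cycles are bypasses, and $n$ on the whole class.

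## 1 Introduction

Harwood et al. [1] introduced *minimum disequilibrium* as a solution concept for games with nonconvex players. For price-taking players they identified its value with a duality gap, a link also familiar from convex hull pricing [2]. Their last example is a Belgian gas network with one-way pipes and common pressure bounds. Although its transmission player is nonconvex, the computed gap is zero. We ask whether the network forces this outcome, and how large the gap could have been.

The closest work on existence is that of Grimm et al. [3] and Grübel et al. [4]. The former show that the transmission player's first-order conditions are insufficient and that welfare optima need not be equilibria. The latter give an algorithm that decides existence for a given instance, and they observe that gas instances often have an equilibrium.

A second line of work studies the set of feasible loads. Gugat, Schultz and Schuster [5] give sufficient conditions for it to be star-shaped or convex; see also [6]. Misra et al. [7] use star-shapedness to prove that the operator's revenue is nonnegative. Equilibrium requires more, namely that this revenue be globally maximal at the given prices. General estimates of duality gaps [8] are stated in terms of the players' nonconvexity, which is the unknown quantity here.

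Classifying topologies by a property that holds for all data has precedents in Braess's paradox [9] and in the robustness of potential-based flows [10]. Comparing a set of feasible injections with its convex hull is standard for power networks [11]. We know of no such classification for gas market equilibrium, and of no sharp bounds on its failure.

Let $\delta$ be the minimum disequilibrium, $W$ the optimal welfare, and $\rho$ the worst value of $(W+\delta)/W$ on a given network. The contributions are:

- a necessary and sufficient condition for $\rho$ to be finite (Theorem 1);
- a necessary and sufficient condition for an equilibrium always to exist (Theorem 2);
- upper and lower bounds on $\rho$ that match up to constant factors (Theorem 3).

Table 1 collects the results, using terms defined in Section 2.2.

**Table 1.** Largest value of $\rho$ among networks with at most $n$ nodes.

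| Class of networks | Largest $\rho$ |
|---|---|
| Cycles are bypasses and source–sink paths are directed | $1$, and equilibrium exists |
| Trees | $\Theta(n^{1/3})$ |
| Cycles are bypasses | $\Theta(n^{1/2})$ |
| Each block is a line or is two-level | $\Theta(n)$ |
| Any other network | $\infty$ |

Section 2 states the model, and Section 3 expresses $\rho$ geometrically. Sections 4–6 contain the three theorems, with one proof deferred to the appendix. Section 7 gives examples and returns to the Belgian network.

## 2 Definition of the market and its disequilibrium

### 2.1 The market

We use the model of [1, Section 6.3] without start-up costs, so that the network is the only nonconvexity. Those costs return in Section 7.2.

A *network* $D=(K,A)$ is a connected acyclic digraph with $n\ge2$ nodes and no parallel arcs. Each arc $e$ has a Weymouth constant $w_e>0$. A *profile* is a vector $\pi\in\mathbb R^K$ of squared pressures whose *drops* $\Delta_e=\pi_k-\pi_l$, for $e=(k,l)\in A$, are nonnegative. We write $\sigma_e=\sqrt{\Delta_e}$. The flow on $e$ is $f_e=w_e\sigma_e$, and $q_k(\pi)$ is inflow minus outflow at $k$.

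All nodes have the same pressure bounds, which we normalize to $[0,1]$. A profile in $[0,1]^K$ is a *state*. Given prices $x\in\mathbb R^K$, the transmission player maximizes $x\cdot q$ over the compact set
$$Q=\{q(\pi):\pi\text{ is a state}\}.$$

At node $k$, a supplier maximizes $(x_k-c_k^s)y_k^s$ over $y^s_k\in[0,B_k^s]$, and a consumer maximizes $(c_k^d-x_k)y_k^d$ over $y^d_k\in[0,B_k^d]$. A capacity of zero means that the trader is absent. A *source* is a node with no entering arc, and a *sink* is a node with no leaving arc.

**Assumption 1.** Every source has $B_k^s>0$ and every sink has $B_k^d>0$.

By *data* we mean any $(w,c^s,c^d,B^s,B^d)$ satisfying this assumption. In particular, the data include the locations of the traders.

An *equilibrium* consists of prices and optimal decisions with $q=y^d-y^s$. The *minimum disequilibrium* $\delta$ is the infimum, over prices and feasible decisions with $q=y^d-y^s$, of the total profit that the players forgo.

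Let $T=\prod_k[-B_k^s,B_k^d]$. For $t\in T$, put $u(t)=\sum_k u_k(t_k)$, where $u_k(t_k)$ is the largest value of $c_k^dy_k^d-c_k^sy_k^s$ over feasible decisions with $y_k^d-y_k^s=t_k$. Each $u_k$ is concave and piecewise linear, with $u_k(0)\ge0$. Define
$$W=\max_{q\in Q\cap T}u(q),\qquad \Phi(x)=\max_{q\in Q}x\cdot q+\max_{t\in T}\,(u(t)-x\cdot t).$$
Payments cancel when the market clears. Hence $\delta=\inf\Phi-W$, and an equilibrium exists exactly when $\Phi(x)=W$ for some $x$ [1, Section 5]. The minimax theorem gives
$$W+\delta=\inf\Phi=\max\{u(q):q\in T\cap\operatorname{conv}Q\}.\tag{1}$$
Since $u$ is polyhedral, Fenchel's duality theorem shows that the infimum is attained whenever $T$ meets the relative interior of $\operatorname{conv}Q$ [12, Theorem 31.1].

**Definition 1.** The number $\rho(D)$ is the least $r\ge1$ such that $W+\delta\le rW$ for all data on $D$. It is $\infty$ if no such $r$ exists.

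### 2.2 Terminology

Paths and cycles are simple and ignore arc directions unless called directed. Once a direction of traversal is chosen, each of their arcs is *forward* or *backward*. A *run* is a maximal sequence of consecutive arcs of one kind. A cycle is a *bypass* if it consists of a directed path and one arc from its first node to its last.

A *block* is a bridge or a maximal 2-connected subgraph. It is *two-level* if it contains no directed path of two arcs.

A *line* is a network with a first and a last node, built by the following rules:

1. A single arc is a line.
2. Identifying the last node of one line with the first node of another gives a line.
3. Adding an arc from the first node of a line to its last, if absent, gives a line.

The other nodes of a line are *inner*.

Let $\mathcal C$ be the set of vectors $q(\pi)$ over all profiles. The identity
$$(q(\pi')-q(\pi))\cdot(\pi-\pi')=\sum_e w_e(\sigma_e-\sigma'_e)(\Delta_e-\Delta_e')$$
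shows that $q$ determines all drops. We may therefore define on $\mathcal C$
$$N(q(\pi))=(\max\pi-\min\pi)^{1/2}.$$
Multiplying $\pi$ by $s^2$ multiplies $q$ and $N$ by $s\ge0$. Thus $\mathcal C$ is a cone and $Q=\{q\in\mathcal C:N(q)\le1\}$. Homogeneity and compactness give $N(q)=O(\|q\|)$, and uniqueness of the drops then implies that $N$ is continuous.

Suppose that $D$ is the union of networks $D'$ and $D''$ sharing one node. Their profiles can be chosen independently and joined by adding a constant. Hence, with a unique linear splitting $q=q'+q''$,
$$\mathcal C=\mathcal C'+\mathcal C'',\qquad N(q)^2\le N'(q')^2+N''(q'')^2.\tag{2}$$
A state of a block is always extended to the whole graph with zero drop on all other blocks. A *random state* takes finitely many values.

## 3 A geometric characterization of disequilibrium

We first remove the traders from the definition of $\rho$. Write $q\sqsubseteq\bar q$ if each $q_k$ lies between $0$ and $\bar q_k$.

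**Proposition 1.** *For $1\le r<\infty$, we have $\rho(D)\le r$ if and only if, for all $w$ and all $\bar q\in\operatorname{conv}Q$,*
$$\bar q/r\in\operatorname{conv}\{q\in Q:q\sqsubseteq\bar q\}.\tag{3}$$

*Proof.* Suppose that (3) holds, and let $\bar q$ attain the maximum in (1). There is a random $q\in Q$ with $q_k=\theta_k\bar q_k$, where $\theta_k\in[0,1]$ and $\mathbb E\theta_k=1/r$. Then $q\in T$, and concavity gives $u_k(q_k)\ge\theta_ku_k(\bar q_k)$. Hence $W\ge\mathbb Eu(q)\ge(W+\delta)/r$.

Conversely, suppose that $\rho(D)\le r$, and fix $c\in\mathbb R^K$. Take $c^s=c^d=c$, with capacities $B_k^d=\max(\bar q_k,0)+\epsilon$ and $B_k^s=\max(-\bar q_k,0)+\epsilon$. Then $u(q)=c\cdot q$, and (1) gives $c\cdot\bar q\le rW$. Letting $\epsilon\to0$ and using compactness,
$$c\cdot\bar q\le r\max\{c\cdot q:q\in Q,\ q\sqsubseteq\bar q\}.$$
Since $c$ is arbitrary, (3) follows by separation. ∎

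All our lower bounds come from the next lemma. It uses thin pipes with large price differences to put individual drops into the objective.

**Lemma 1.** *Suppose that $\rho(D)<\infty$. Let $H,R\subseteq A$ be disjoint, with no arc of $R$ on a cycle of $H\cup R$. Let $q^0$ be the map $q$ for constants $w^0$ that are positive on $H$ and zero elsewhere. For arbitrary real coefficients, put*
$$\ell(\pi)=c\cdot q^0(\pi)+\sum_{e\in R}\gamma_e\sigma_e(\pi).$$
*Then for every random state $\xi$ there is a state $\pi$ with*
$$q^0(\pi)\sqsubseteq\mathbb Eq^0(\xi),\qquad \mathbb E\ell(\xi)\le\rho(D)\,\ell(\pi).\tag{4}$$

*Proof.* Let $w^\eta$ equal $w^0$ on $H$, $\eta$ on $R$, and $\eta^2$ elsewhere, and let $q^\eta$ be the corresponding map. The arcs of $R$ are bridges of $H\cup R$. So there is $p\in\mathbb R^K$ such that, for $e=(k,l)$, the difference $p_l-p_k$ is $0$ on $H$ and $\gamma_e$ on $R$.

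Put $c^\eta=c+p/\eta$. As $\eta\to0$, we have $q^\eta\to q^0$ and $c^\eta\cdot q^\eta\to\ell$, uniformly on states. Proposition 1 gives a state $\pi^\eta$ with
$$q^\eta(\pi^\eta)\sqsubseteq\mathbb Eq^\eta(\xi),\qquad c^\eta\cdot\mathbb Eq^\eta(\xi)\le\rho(D)\,c^\eta\cdot q^\eta(\pi^\eta).$$
Any limit point of the states $\pi^\eta$ satisfies (4). ∎

We take $w^0=1$ on $H$ unless stated otherwise. If $H$ is a forest, then $\ell$ may be any linear combination of the $\sigma_e$ with $e\in H\cup R$.

Often $H$ consists of node-disjoint directed paths, with $\mathbb E\sigma_e(\xi)$ constant along each. In that case (4) says that $\sigma_e(\pi)$ is also constant along each path and is at most $\mathbb E\sigma_e(\xi)$.

## 4 Networks with bounded disequilibrium

### 4.1 Lines

**Lemma 2.** *On a line, $\mathcal C$ is a convex cone and $N$ is convex. If $o$ and $d$ are its first and last nodes, then $\chi=\mathbf 1_d-\mathbf 1_o$ equals $q(\pi)$ for a profile with all drops positive.*

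*Proof.* On a line, $N^2=\pi_o-\pi_d$. The claims are clear for one arc. They pass to a series composition, for which (2) holds with equality.

Now add an arc $(o,d)$ with constant $w$ to a line satisfying the claims. The new cone consists of the vectors $q+wN(q)\chi$ with $q\in\mathcal C$, and the new function $N$ takes the value $N(q)$ there. Taking $q=\chi$ and rescaling proves the last claim.

For convexity, let $q^1,q^2\in\mathcal C$ and $\nu=N(q^1)+N(q^2)$. The continuous function
$$\varphi(s)=s+wN(q^1+q^2+s\chi)$$
satisfies $\varphi(0)\le w\nu\le\varphi(w\nu)$. Choose $s\ge0$ with $\varphi(s)=w\nu$, and put $q=q^1+q^2+s\chi\in\mathcal C$. Then $N(q)\le\nu$ and
$$q+wN(q)\chi=\big(q^1+wN(q^1)\chi\big)+\big(q^2+wN(q^2)\chi\big).$$
So the new cone is closed under addition and the new function is subadditive. ∎

Call an arc a *chord* if a longer directed path joins its ends. Let $\Gamma$ be $D$ with its chords deleted. For each chord $e$, fix a longest directed path $P_e$ joining its ends; this path lies in $\Gamma$. Thus $\Gamma$ is connected and has the same states as $D$. Every cycle of $\Gamma$ has at least two arcs in each direction, since $\Gamma$ has neither directed cycles nor chords.

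**Lemma 3.** *(a) Suppose that every $P_e$ consists of bridges of $\Gamma$, and that any two of these paths are nested or arc-disjoint. Then every block of $D$ is a line or a block of $\Gamma$.*

*(b) Every cycle of $D$ is a bypass if and only if every block of $D$ is a line.*

*Proof.* (a) Take an inclusion-maximal $P_e$, together with all chords whose paths it contains. This subgraph is 2-connected, and induction on the nesting shows that it is a line. These lines and the remaining blocks of $\Gamma$ partition $A$.

Modulo 2, the cycle space of $D$ is spanned by the cycles of $\Gamma$ and the cycles $P_e+e$. Each of these lies in one part. Hence every cycle lies in one part, and the parts are the blocks.

(b) By induction on the construction of a line, every path from its first node to its last is directed, and every cycle in it is a bypass.

Conversely, if every cycle of $D$ is a bypass, then $\Gamma$ is a tree. Suppose that $P_e$ and $P_{e'}$ share an arc and are not nested. Their symmetric difference forms a cycle with $e$ and $e'$. On it, $e$ and $P_{e'}\setminus P_e$ point one way, while $e'$ and $P_e\setminus P_{e'}$ point the other way. This cycle is not a bypass, a contradiction. So (a) applies. ∎

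### 4.2 The classification

**Theorem 1.** *We have $\rho(D)<\infty$ if and only if every block of $D$ is a line or is two-level. In that case $\rho(D)\le2(n-1)$.*

*Proof of sufficiency.* Let $\bar q\in\operatorname{conv}Q$. Say that $q$ *agrees* with $\bar q$ if each $q_k$ is a nonnegative multiple of $\bar q_k$. We claim that $\bar q$ is a finite sum of vectors $q^i\in\mathcal C$ agreeing with it, such that $\sum_iN(q^i)$ is at most the number of blocks.

If $D$ is one block and is a line, Lemma 2 lets us take $\bar q$ itself. If $D$ is one two-level block, write $\bar q=\sum_i\lambda_iq(\pi^i)$ as a convex combination and take $q^i=\lambda_iq(\pi^i)$. These vectors agree with $\bar q$ because every node is a source or a sink.

Otherwise, split $D$ at a cut node $v$, so that $\bar q=\bar q'+\bar q''$. Induction gives decompositions $\bar q'=\sum_i a^i$ and $\bar q''=\sum_j b^j$. If $\bar q'_v\bar q''_v\ge0$, use all the $a^i$ and $b^j$. If not, put
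$$\alpha_i=a^i_v/\bar q'_v,\qquad \beta_j=b^j_v/\bar q''_v,\qquad q^{ij}=\beta_ja^i+\alpha_ib^j.$$
Both $\alpha$ and $\beta$ are probability vectors, and $q^{ij}_v=\alpha_i\beta_j\bar q_v$. By (2), the vectors $q^{ij}$ prove the claim.

Now minimize $\sum_i t_iN(q^i)$ subject to $\sum_it_iq^i=\bar q$ and $t\ge0$. There are at most $n-1$ blocks, so the optimal value is at most $n-1$. The vectors have coordinate sum zero, so a basic optimal solution has at most $n-1$ nonzero entries.

Rename the nonzero terms $t_iq^i$ as $q^i$, and put $r_i=\max\{1,N(q^i)\}$. These terms agree with $\bar q$ and sum to it, so $q^i/r_i\sqsubseteq\bar q$. Also $q^i/r_i\in Q$ and $\sum_ir_i\le2(n-1)$. Since $0\in Q$, condition (3) holds with $r=2(n-1)$.

*Proof of necessity.* Suppose that $\rho(D)<\infty$.

*Step 1: every block of $\Gamma$ is two-level.* Suppose that a node $v$ has both an entering and a leaving arc in a block $X$ of $\Gamma$. Let $U$ be the set of other nodes of $X$ with a directed path to $v$ in $X$. Let $L$ be the union of those components of $X-v-U$ that contain an out-neighbor of $v$.

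In $X-v$, every arc between $L$ and its complement is directed from $U$ to $L$. Such an arc $e$ exists because $X-v$ is connected. Let $\xi$ equal $0$ on $L$ and $1$ on the rest of $X-v$, and let $\xi_v$ be $0$ or $1$ with equal probability. This is a random state.

Form a cycle by following a directed path from the tail of $e$ to $v$, then an arc $(v,b)$, then a path in $L$ to the head of $e$, and finally $e$ backward. Let $H$ consist of its two arcs at $v$. Let $R_0$ be its other forward arcs, and put $R=R_0+e$. The cycle has a second backward arc, so $H\cup R$ is a forest. Take
$$\ell=\sigma_e-\sqrt2\,\sigma_{(v,b)}-\sum_{g\in R_0}\sigma_g.$$
Then $\mathbb E\ell(\xi)=1-1/\sqrt2>0$. In the state given by Lemma 1, the two arcs of $H$ have equal drops. Summing drops around the cycle gives $\Delta_e\le2\Delta_{(v,b)}+\sum_{R_0}\Delta_g$. Hence $\ell(\pi)\le0$, contradicting (4).

*Step 2: the hypotheses of Lemma 3(a) hold.* For an arc $g$ of $\Gamma$, let $\xi^g$ extend the indicator of its tail from its block of $\Gamma$. By Step 1 this is a state, and a directed path uses at most one arc of each block of $\Gamma$.

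If the hypotheses fail, some chord $e$ with path $P=P_e$ falls under one of two cases.

- Some $g\in P$ lies on a cycle $Z$ of $\Gamma$. Put $P_1=\{g\}$, and let $R$ be the arcs of $Z$ directed opposite to $g$. The set $R+g$ omits an arc of $Z$, so $P\cup R$ is a forest.
- All chord paths consist of bridges, but $P$ shares an arc with some $P_{e'}$ and neither contains the other. Put $P_1=P\cap P_{e'}$ and $R=\{e'\}$. If both ends of $e'$ lay on $P$, we would have $P_{e'}\subseteq P$. So $P\cup R$ is again a forest.

In both cases $P_2=P\setminus P_1$ is nonempty, and every state satisfies
$$\sum_{g\in P_1}\Delta_g\le\sum_{g\in R}\Delta_g.\tag{5}$$
For $i=1,2$, let $\xi^i$ be the average of the states $\xi^g$ with $g\in P_i$. It has drop $1/|P_i|$ on each arc of $P_i$ and zero drop on the rest of $P$. The sum $\sum_R\sigma_g$ is $1$ at $\xi^1$ and $0$ at $\xi^2$.

Let $\xi$ be uniform on these two states. Take $H=P+e$, with $w^0_e=1$ and $w^0=\sqrt{|P_i|}$ on $P_i$. With $d$ the head of $e$, put
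$$\ell=q^0_d-(1+\sqrt2)\sum_{g\in R}\sigma_g.$$
The mean flow is $1/2$ along $P$ and $1$ on $e$. Thus $\mathbb E\ell(\xi)=1-1/\sqrt2>0$.

In the state given by Lemma 1, all arcs of $P$ carry a common flow $\phi$. Each $P_i$ then has total drop $\phi^2$, so $q_d^0=(1+\sqrt2)\phi$. By (5), $\phi\le\sum_R\sigma_g$. Hence $\ell(\pi)\le0$, again contradicting (4).

Lemma 3(a) and Step 1 complete the proof. ∎

## 5 Networks on which equilibrium always exists

**Theorem 2.** *The following are equivalent.*

1. *An equilibrium exists for all data on $D$.*
2. *$\rho(D)=1$.*
3. *$Q$ is convex for all $w$.*
4. *Every cycle of $D$ is a bypass, and every path from a source to a sink is directed.*

*Proof.* By (1), each of statements 1 and 3 implies statement 2.

*Statement 2 implies statement 4.* Suppose that a two-level block contains a cycle, whose arcs must alternate in direction. Let $e=(k,l)$ be a forward arc of the cycle. Take $R=\{e\}$ and $\ell=\sigma_e$, and let $H$ be the backward arcs. On the block, let $\xi$ be uniform on $\mathbf 1_k$ and $1-\mathbf 1_l$.

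Then $\mathbb E\ell(\xi)=1$. The mean of $\sigma$ is $1/2$ on two arcs of $H$ and zero on the others. The state in Lemma 1 therefore has $\Delta_e\le\sum_H\Delta_g\le1/2$, which gives $\rho(D)\ge\sqrt2$. So no such block exists. By Theorem 1 and Lemma 3(b), every cycle is a bypass.

Next suppose that a path $P$ from a source $s$ to a sink $t$ has a backward arc. Choose a state with all drops positive, equal to $1$ at $s$, to $0$ at $t$, and strictly between elsewhere. Let $F$ and $G$ be its total forward and backward drops on $P$, so that $F-G=1$ and $G>0$.

Move the pressures at the intermediate nodes of $P$ so that its forward drops are multiplied by $1\pm\epsilon/F$ and its backward drops by $1\pm\epsilon/G$. For small $\epsilon>0$ this gives two states $\pi^\pm$ with all drops positive. Put $\bar\sigma=\frac12(\sigma(\pi^+)+\sigma(\pi^-))$. Any profile with $\sigma=\bar\sigma$ on $P$ has
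$$\pi_s-\pi_t=\tfrac12\Big(F-G+\sqrt{F^2-\epsilon^2}-\sqrt{G^2-\epsilon^2}\Big)>1,\tag{6}$$
and so is not a state.

Now apply Lemma 1 with $\xi$ uniform on $\pi^\pm$, $H=P$, $R=\varnothing$ and $c=\operatorname{sign}\mathbb Eq^0(\xi)$. Since $\rho(D)=1$, (4) forces $q^0(\pi)=\mathbb Eq^0(\xi)$. Hence $\sigma(\pi)=\bar\sigma$ on $P$, contradicting (6).

*Statement 4 implies statements 1 and 3.* All blocks are lines by Lemma 3(b). We first show that an inner node $v$ of a block is not a cut node.

Such a block is 2-connected, so its construction ends with an arc $(o,d)$ from its first node to its last. Suppose that an outside arc enters $v$. Extend it backward to a source. From that source, travel to $v$, backward within the block to $o$, along $(o,d)$, and forward to a sink. The two outside portions attach to different nodes of the block, so they are disjoint. This is a source–sink path that is not directed, a contradiction. An outside arc leaving $v$ is handled symmetrically.

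Consequently, a path from a source $s$ to a sink $t$ crosses each block it uses from the first node to the last. Let $\mathcal B_{st}$ be the set of these blocks, which does not depend on the path. Split $q=\sum_Xq_X$ over blocks as in (2). Pressure is largest at a source and smallest at a sink, so
$$N(q)=\max_{s,t}\Big(\sum_{X\in\mathcal B_{st}}N_X(q_X)^2\Big)^{1/2}.$$
By Lemma 2 this is a convex function on a convex cone. Hence $Q$ is convex and $\delta=0$.

It remains to show that $\inf\Phi$ is attained. Put $q^\circ=\epsilon\sum_{s,t}(\mathbf 1_t-\mathbf 1_s)$, summing over sources and sinks. Every block lies in some $\mathcal B_{st}$, so each $q^\circ_X$ is a positive multiple of the vector $\chi$ of that block.

For small $\epsilon$, Lemma 2 shows that $q^\circ$ comes from a state in $(0,1)^K$ with all drops positive. There the derivative of $\pi\mapsto q(\pi)$ is minus a connected graph Laplacian, and so has rank $n-1$. Thus $q^\circ$ lies in the relative interior of $Q$. By Assumption 1 it also lies in $T$, and attainment follows. ∎

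## 6 Growth of disequilibrium with network size

For a tree, let $z$ be the largest number of forward runs on a path.

**Theorem 3.**

*(a) Every tree satisfies $\rho\le\min\{\sqrt z,\,36n^{1/3}\}$. For each $z$, the bound $\sqrt z$ is best possible. For each integer $\kappa\ge1$, some tree with $n=2\kappa^3+1$ has $\rho\ge\kappa/2$.*

*(b) If every cycle is a bypass, then $\rho\le\sqrt{n-1}$. For each $m\ge1$, some such network with $n=4m+1$ has $\rho\ge\sqrt{m/6}$.*

*(c) For even $n\ge4$, the cycle with alternating arc directions has $n/2\le\rho\le2(n-1)$.*

*Proof.* (a) Let $\bar q=\mathbb Eq(\xi)$ and put $\tau_e=(\mathbb E\sigma_e(\xi))^2$. On a tree, $\bar q$ comes from a profile with drops $\tau_e$. Since $\tau_e\le\mathbb E\Delta_e(\xi)$, each run has total drop at most $1$. Thus $N(\bar q)\le\sqrt z$, and (3) holds with $r=\sqrt z$. The bound $36n^{1/3}$ is proved in Appendix A.

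For sharpness in $z$, take a path with $z$ single forward arcs, separated by backward runs of $\kappa$ arcs. Let $R$ be the forward arcs and $H$ the backward arcs. Let $\xi$ have drop $1$ on every forward arc and on one uniformly chosen arc of each backward run, with zero drop elsewhere.

For $\ell=\sum_R\sigma_e$, we have $\mathbb E\ell(\xi)=z$. The state in Lemma 1 has $\sigma_e\le1/\kappa$ on $H$, and hence $\sum_R\Delta_e\le1+z/\kappa$. Cauchy–Schwarz gives $\rho\ge\sqrt{z/(1+z/\kappa)}$, which tends to $\sqrt z$ as $\kappa\to\infty$.

For sharpness in $n$, take an alternating path with $\kappa^3$ forward arcs $R$ and $\kappa^3$ backward arcs $H$. Give each forward arc drop $1/\kappa$. Give every $\kappa$th backward arc drop $1$, with a uniformly random offset, and give the others drop $0$. The pressure range is at most $1$, so this defines a random state $\xi$. Put
$$S=\sum_H\sigma_e,\qquad \ell=\sum_R\sigma_e-\tfrac12\sqrt\kappa\,S.$$
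Then $\mathbb E\ell(\xi)=\kappa^{5/2}/2$. The state in Lemma 1 has $\sigma_e\le1/\kappa$ on $H$, so $\sum_R\Delta_e\le1+S/\kappa$. Therefore
$$\ell(\pi)\le\kappa^{3/2}\sqrt{1+S/\kappa}-\tfrac12\sqrt\kappa\,S\le\kappa^{3/2},$$
and $\rho\ge\kappa/2$.

(b) For $\bar q\in\operatorname{conv}Q$, Lemmas 2 and 3 give $\bar q_X\in\mathcal C_X$ and $N_X(\bar q_X)\le1$ on each block. By (2), $N(\bar q)\le\sqrt{n-1}$, which proves the upper bound.

For the lower bound, take nodes $p_0,\dots,p_m$ and, for $1\le i\le m$, nodes $a_i,b_i,d_i$ with arcs
$$(p_{i-1},a_i),\quad(a_i,b_i),\quad(a_i,d_i),\quad(b_i,d_i),\quad(p_i,b_i).$$
Take $H=A$, with $w^0=\sqrt2$ on the arcs $(p_i,b_i)$ and $w^0=1$ elsewhere. Let $\xi_{p_i}$ alternate between $1$ and $2/3$, the two patterns being equally likely. Set
$$\xi_{a_i}=\xi_{b_i}=\xi_{p_{i-1}}-\tfrac13,\qquad \xi_{d_i}=\xi_{p_{i-1}}-\tfrac23.$$
The mean flow is $0$ on each $(a_i,b_i)$ and $1/\sqrt3$ on all other arcs. So $\ell=\sum_iq^0_{d_i}$ has mean $2m/\sqrt3$.

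The state in Lemma 1 conserves flow at $a_i$ and $b_i$. Let $\alpha_i$ and $\beta_i$ be its flows on $(p_{i-1},a_i)$ and $(p_i,b_i)$. Then $\beta_i\le f_{(b_i,d_i)}\le f_{(a_i,d_i)}\le\alpha_i$, and so
$$\pi_{p_{i-1}}-\pi_{p_i}\ge\alpha_i^2-\beta_i^2/2\ge\alpha_i^2/2.$$
Hence $\sum_i\alpha_i^2\le2$ and $\ell(\pi)\le2\sum_i\alpha_i\le2\sqrt{2m}$. This gives $\rho\ge\sqrt{m/6}$.

(c) The upper bound is Theorem 1. Let $H$ be the $m=n/2$ backward arcs, and let $R$ consist of one forward arc $e$. Let $\xi$ have drop $1$ on $e$ and on a uniformly chosen arc of $H$, with zero drop elsewhere.

With $S=\sum_H\sigma_g$, the function $\ell=\sigma_e-S/2$ has mean $1/2$. The state in Lemma 1 has $\Delta_e\le\sum_H\Delta_g\le S/m$. Thus $\ell(\pi)\le\sqrt{S/m}-S/2\le1/(2m)$, and $\rho\ge m$. ∎

## 7 Examples

### 7.1 Example: A market without traders

Take arcs $(1,2),(2,4),(1,3),(3,4)$, all with $w_e=1$. Place suppliers with costs $1+\sqrt2$ and $0$ at nodes 1 and 2, and a consumer with utility $1$ at node 4. Give each capacity $2$. Welfare is then $y_2^s-\sqrt2\,y_1^s$.

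Write $\Delta=\pi_1-\pi_4$. Conservation at node 3 gives $y_1^s\ge\sqrt{\Delta/2}$, while $y_2^s\le\sqrt\Delta$. Hence $W=0$. However, the states $(1,1,0,0)$ and $(1,1,1,0)$ have mean delivery $(-\frac12,-1,0,\frac32)$. By (1), $\delta\ge1-1/\sqrt2$.

Now replace the two pipes at node 3 by one pipe $(1,4)$ with constant $1/\sqrt2$. The feasible allocations are unchanged, yet Theorem 2 guarantees an equilibrium. Opening a market at a point with no supplier or consumer can therefore destroy equilibrium.

### 7.2 Application: The Belgian network

The network of [1, Figure 1] is a tree with sources $1,5,8$ and sinks $6,16,20$. It contains the source–sink path
$$5\to6\leftarrow7\leftarrow4\to14\to15\to16.$$
By Theorem 2, its layout does not guarantee an equilibrium.

Failure can occur with traders only at the sources and sinks, all of which have such traders in [1]. Take $\bar\sigma$ from the proof of Theorem 2 for this path. Let $\bar f$ be the sum of the unit flows on all directed source–sink paths, and put $w_e=\bar f_e/\bar\sigma_e$. By (6), the delivery vector $\bar q$ of $\bar f$ lies in $\operatorname{conv}Q\setminus Q$. With zero costs, unit utilities and capacities $|\bar q_k|$, it is the unique maximizer in (1). Hence $\delta>0$.

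On the other hand, this tree has $z=3$, attained on the path from 5 to 20. Theorem 3 gives $\delta\le(\sqrt3-1)W$ for all data.

The consumers in [1] also pay start-up costs $c_k^b\ge0$. Replace each by a linear consumer with utility $c_k^d-c_k^b/B_k^d$. This leaves $\Phi$ unchanged and raises optimal welfare by at most $\sum_kc_k^b$. So on any network with finite $\rho$, the market with start-up costs satisfies
$$W+\delta\le\rho(D)\Big(W+\sum_kc_k^b\Big).$$

## 8 Conclusions

For one-way pipes with common pressure bounds, the directed graph alone decides whether equilibrium is guaranteed and whether minimum disequilibrium is controlled by welfare. The Belgian network has the second property but not the first, so the equilibrium found in [1] depends on its numerical data.

The classification allows traders at any node, and prescribing their locations may enlarge the favorable classes. Reversible pipes, compressors and node-dependent pressure bounds are not covered.

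## Appendix A. Proof of the bound $36n^{1/3}$ in Theorem 3

The idea is to rescale flows at random so that falls and rises in pressure cancel. Let $D$ be a tree and $\bar q=\mathbb Eq(\xi)$, with mean flow $\bar f$. Call $\tau_e=(\bar f_e/w_e)^2$ the *mass* of $e$. Since drops lie in $[0,1]$,
$$\tau_e\le\mathbb E\Delta_e(\xi)\le\sqrt{\tau_e}.$$
On any path, the forward drops of a state total at most $1$ more than its backward drops. By Cauchy–Schwarz, the forward and backward masses $F$ and $G$ of a path with at most $\kappa^3$ arcs therefore satisfy
$$F\le1+\sqrt{\kappa^3G}.\tag{7}$$
In particular, each run has mass at most $1$.

**Lemma 4.** *Let a path have at most $\kappa^3$ arcs, where $\kappa\ge1$. Its runs $J$ admit finitely supported random multipliers $\mu_J\in[0,3\kappa]$, each with mean $1$, with the following property. Under the drops $\mu_J^2\tau_e$ for $e\in J$, the pressure along the path always stays within $50\kappa^2$ of its initial value.*

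*Proof.* Group consecutive runs into segments, closing a segment when its mass first reaches $10\kappa^2$. Use multiplier $1$ on the remainder, whose mass is below $10\kappa^2$. It suffices to make the total forward and backward drops on each closed segment equal, and at most $50\kappa^2$.

Traverse such a segment in the direction for which $F\ge G$. Then $5\kappa^2\le F\le11\kappa^2$, and (7) gives $G\ge F^2/(4\kappa^3)$. Put $h=\lceil2F/G\rceil\le3F/G$. We have
$$h\le\frac{12\kappa^3}{F}\le3\kappa,\qquad \frac Gh\ge\frac{F^3}{48\kappa^6}>2.$$
Distribute the backward runs among $h$ groups, always adding to a lightest group. The resulting masses $G_i$ differ by at most $1$, so $G/(2h)\le G_i\le3G/(2h)$. Consider two schemes.

*First scheme.* Choose a group $i$ uniformly. Give its runs multiplier $h$, the other backward runs multiplier $0$, and all forward runs multiplier $h\sqrt{G_i/F}\le h$. Both total drops equal $h^2G_i\le9F/2\le50\kappa^2$. The backward multipliers have mean $1$, and the forward multipliers have mean
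$$\sum_i\sqrt{G_i/F}\ge\sqrt{hG/(2F)}\ge1.$$

*Second scheme.* Give the backward runs multiplier $1$ and the forward runs multiplier $\sqrt{G/F}\le1$. Both total drops equal $G\le11\kappa^2$.

A suitable mixture of the two schemes makes the forward mean exactly $1$. ∎

To pass to a tree, we use the heavy path decomposition of Sleator and Tarjan [13]. Root the tree. At each node with children, mark the arc to a child with a largest subtree. The *spine* $S_0$ follows marked arcs down from the root. Every other spine begins with an unmarked arc and then follows marked arcs down. The spines partition the arcs.

The *level* of a spine is the number of unmarked arcs between the root and its bottom. A spine of level $j$ has at most $n/2^j$ arcs. Apply Lemma 4 to it with
$$\kappa_j=\lceil(n/2^j)^{1/3}\rceil\le2(n/2^j)^{1/3},$$
and call the resulting drops *nominal*.

Decompose $\bar f$ into flows on directed paths, each running from a node with $\bar q_k<0$ to a node with $\bar q_k>0$. The *apex* of such a path is its node nearest the root. Its *owner* is the spine containing the arc above the apex, or $S_0$ if the apex is the root.

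Each path uses arcs of at most one run of its owner. Multiply its flow by that run's multiplier, or by $1$ if there is no such run. The sum of these path flows is a random nonnegative flow. Since $D$ is a tree, its delivery vector $q$ lies in $\mathcal C$, and
$$\mathbb Eq=\bar q,\qquad q/(3\kappa_0)\sqsubseteq\bar q.\tag{8}$$

It remains to bound $N(q)$. The route from the root to any node follows initial portions of spines $S_0,S_1,\dots$, where $S_j$ has level $j$ and the first portion may be empty. By Lemma 4, the nominal pressure change along this route is at most $50\sum_j\kappa_j^2$ in absolute value.

Let $E_i$ be the first run of the part of the route after $S_i$. Consider an arc $e$ of the route on $S_j$. Every path carrying flow on $e$ is owned by one of $S_0,\dots,S_j$. If all are owned by $S_j$, then the actual drop on $e$ equals the nominal one.

Otherwise, let $i<j$ be the least level of an owner. A directed path then contains the route from where it leaves $S_i$ through $e$, so $e\in E_i$. The actual and nominal drops both lie in $[0,9\kappa_i^2\tau_e]$. Each $E_i$ has mass at most $1$, so the total discrepancy is at most $9\sum_i\kappa_i^2$.

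Every pressure is therefore within $59\sum_j\kappa_j^2$ of the pressure at the root. Hence
$$N(q)^2\le\frac{2\cdot59\cdot4\,n^{2/3}}{1-2^{-2/3}}<(36n^{1/3})^2.$$
For $r=36n^{1/3}\ge3\kappa_0$, we have $q/r\in Q$. Together with (8), this proves (3). ∎
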